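# Analytic Convex Programs in Any Fixed Dimension Can Be Solved with $(\log 1/\epsilon)^{3/4+o(1)}$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex programs with $n$ variables and $p$ nonlinear constraints over a known compact convex set. The data are assumed to be holomorphic and bounded by one on a fixed complex neighborhood of that set. For fixed $n$ and $p$, we show that an $\epsilon$-feasible and $\epsilon$-optimal point of any feasible program in this class can be found from $(\log 1/\epsilon)^{3/4+o(1)}$ function values at real points. The bound is uniform over the class and needs no constraint qualification, strict complementarity or growth condition. Only evaluations are counted. We also show that deterministic methods need $(\log 1/\epsilon)^{1/2-o(1)}$ evaluations in the worst case.

## 1 Introduction

The aim of this paper is to show that analyticity of the data lowers the worst-case cost of convex programming, however degenerate the program may be.

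Analyticity is known to improve the qualitative behavior of convex programs. Monteiro and Zhou [7] proved that the weighted central paths of an analytic convex program converge to weighted centers of the optimal set without strict complementarity. Their tool is *flatness*: an analytic convex function that is constant on a segment is constant on the whole line, and hence on all parallel lines. Convergence can fail for $C^\infty$ data [2], while it persists for analytic semidefinite programs [3]. Reparametrizations of the path have recently been used to design superlinear methods for semidefinite programs [6], and a related rigidity of convex polynomials gives polynomial-time algorithms over polyhedra [12].

We ask what this rigidity is worth when the data are accessible only through evaluations. For general bounded convex functions in fixed dimension, the number of first-order evaluations needed for accuracy $\epsilon$ is of order $L=\log(1/\epsilon)$ (Nemirovski and Yudin [8]). Bounds of order $\log L$ hold for Newton's method near a nondegenerate solution, and on average for univariate zero finding [9]. They are not worst-case bounds over a class that contains degenerate problems.

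The program we study is
$$(\mathcal P)\qquad \min\{f(x)\mid x\in Q,\ g_j(x)\le 0,\ j=1,\dots,p\},$$
where $Q\subset\mathbf R^n$ is a known compact convex set, which may incorporate linear equations. The functions $f$ and $g_j$ are convex, and they are holomorphic and bounded by one on a fixed complex neighborhood of $Q$. For fixed $n$ and $p$, we prove that $L^{3/4+o(1)}$ evaluations suffice uniformly over all feasible programs of this kind. Equivalently, $N$ evaluations give error $\exp(-N^{4/3-o(1)})$. We know of no published bound with an exponent below one that is independent of $n$, even for $p=0$.

We also prove that no deterministic method achieves an exponent below $1/2$. This is the exact exponent for $n=1$. For $n\ge2$ we do not close the gap between $1/2$ and $3/4$.

Our method follows the centers of level sets, as in Huard [5], but skips long stretches of them. Directions in which a function vanishes to high order are cheap, because the level sets shrink slowly there. In the other directions, a quantitative form of flatness allows the function to be predicted from a few evaluations. Some of the ingredients have predecessors:

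- The geometry of convex functions of finite type, and their orders of vanishing, were studied by Bruna, Nagel and Wainger [1] and Schulz [11]. We need versions that are uniform in the type.
- Locating a cluster of zeros through a high derivative is familiar from univariate root finding; see Renegar [10].

The paper is organized as follows. Section 2 states the assumptions and the main theorem. Section 3 develops the quantitative form of flatness. Section 4 constructs local models of the data, and Section 5 uses them to prove the main theorem. Section 6 gives the lower bound.

Logarithms are to base 2. We write $|\cdot|$ for the Euclidean norm and $\mathbf B$ for its real unit ball. Sums and differences of sets are taken in the Minkowski sense.

## 2 Notation and Assumptions

In this section we describe the class of programs, state the main result and make two reductions. Fix $\rho\in(0,1]$ and let $\Omega=\{z\in\mathbf C^n\mid \operatorname{dist}(z,Q)<\rho\}$.

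**Assumptions:**

(A) $Q$ is a nonempty compact convex subset of $\mathbf B$.

(B) Each of $f,g_1,\dots,g_p$ is holomorphic and of modulus at most one on $\Omega$, and is real and convex on $\Omega\cap\mathbf R^n$.

After scaling, every program with analytic convex data on $\mathbf R^n$ and nonempty compact convex $Q$ satisfies these assumptions for some $\rho$.

An *$\epsilon$-solution* is a point $x\in Q$ with $f(x)\le\operatorname{val}(\mathcal P)+\epsilon$ and $g_j(x)\le\epsilon$ for all $j$. A *value query* at a point of $\Omega\cap\mathbf R^n$ returns the values of all the data. A *first-order query* also returns their gradients. A *method* knows $Q,p,\rho,\epsilon$ and chooses its queries and its output deterministically from earlier answers. Other computation is not counted.

**Theorem 2.1** *Suppose that Assumption (A) holds and let $L=\log(1/\epsilon)\ge2$. There is a method that finds an $\epsilon$-solution of every feasible program $(\mathcal P)$ satisfying Assumption (B) with at most*
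$$C\,L^{3/4}(\log L)^{4n+p+14}$$
*value queries, where $C$ depends only on $n$, $p$ and $\rho$.*

The proof is completed at the end of Section 5. We first pass to the problem
$$(\mathcal M)\qquad F^*=\min_{x\in Q}F(x),\qquad F=\max_{0\le j\le p}F_j,$$
where each $F_j$ satisfies (B).

**Lemma 2.1** *Let $(\mathcal P)$ be feasible, and put $F_0=\epsilon f/8$ and $F_j=\epsilon f/8+g_j/2$ for $j\ge1$. Every $x\in Q$ with $F(x)\le F^*+\epsilon^2/8$ is an $\epsilon$-solution of $(\mathcal P)$.*

**Proof.** Since $F^*\le\epsilon\operatorname{val}(\mathcal P)/8$, we have
$$\epsilon f(x)+4\max\{0,g_1(x),\dots,g_p(x)\}\le\epsilon\operatorname{val}(\mathcal P)+\epsilon^2 .$$
Both assertions follow, using $|f|\le1$. ∎

**Lemma 2.2** *If $N$ first-order queries suffice to solve every instance of $(\mathcal M)$ with error less than $\epsilon$, then so do $(n+1)N$ value queries, even if the values are known only to a sufficiently fine finite precision.*

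**Proof.** By Montel's theorem, the instances form a compact metric space under locally uniform convergence. We show by induction that if a closed set $\mathcal S$ of instances can be solved with $N$ first-order queries, then a neighborhood of $\mathcal S$ can be solved with $(n+1)N$ inexact value queries. For $N=0$ this is continuity of the error.

Let $A(h)$ be the answer to the first query on instance $h$. For $a\in A(\mathcal S)$, the set $\mathcal S\cap A^{-1}(a)$ has an open neighborhood $U_a$ that can be solved with $(n+1)(N-1)$ inexact value queries. By compactness there is $\delta_a>0$ such that $\operatorname{dist}(h,\mathcal S)<\delta_a$ and $|A(h)-a|<3\delta_a$ imply $h\in U_a$.

Cover $A(\mathcal S)$ by finitely many open balls with centers $a$ and radii $\delta_a$, and let $\delta$ be the least radius. Suppose that $\operatorname{dist}(h,\mathcal S)<\delta$ and that $A(h)$ lies in one of these balls. Finite differences from $n+1$ values give $\tilde A$ with $|\tilde A-A(h)|<\delta$. Some center satisfies $|\tilde A-a|<2\delta_a$, and $h\in U_a$ for any such center. ∎

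It therefore suffices to solve $(\mathcal M)$ with error $O(\epsilon)$ using first-order queries. We may assume that $L$ is large. By restricting to the affine hull of $Q$, we may also assume that $Q$ has nonempty interior. Fix a minimizer $x^*$ of $(\mathcal M)$ and put
$$\ell=\log L,\qquad r=2^{-\sqrt L},\qquad Q'=Q+(\rho/4)\mathbf B .$$
Through Section 5, all constants depend only on $n,p,\rho$, and $o(\cdot)$ is uniform as $L\to\infty$. We write $X\lesssim Y$ if $X\le L^CY$ for a constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Note that $2^{\ell^2}$ eventually exceeds every $L^C$.

## 3 A Quantitative Form of Flatness

In this section we attach a family of gauges to each function $g=F_j$ and describe how they grow. All estimates rest on the following Bernstein–Markov inequality.

**Lemma 3.1** *Let $J=[x,x+u]$ be a real segment with $|u|\le4$. Let $h$ be holomorphic with $|h|\le2^{L^2}$ on the complex $(\rho/4)$-neighborhood of $J$. If $|h|\le\eta$ on $J$, where $\eta\ge2^{-L^2}$, then $|h(x+\zeta u)|\le2\eta$ whenever $\operatorname{dist}(\zeta,[0,1])\le L^{-5}$. In particular, the $\nu$-th Taylor coefficient of $\zeta\mapsto h(x+\zeta u)$ at $0$ has modulus at most $2\eta L^{5\nu}$.*

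**Proof.** This function of $\zeta$ is holomorphic and bounded by $2^{L^2}$ inside a Bernstein ellipse of $[0,1]$ with a fixed parameter $2^{s_0}>1$. The points in question lie inside the ellipse with parameter $2^s$, where $s=O(L^{-5/2})$. The three circles theorem gives $\log|h|\le\log\eta+2L^2s/s_0\le\log\eta+1$ there. The last assertion is Cauchy's estimate. ∎

For $y\in Q'$ write
$$D(x,y)=g(x)-g(y)-\nabla g(y)^T(x-y),\qquad D(y+u,y)=\sum_{\nu\ge2}\phi^y_\nu(u),$$
where $\phi^y_\nu$ is a form of degree $\nu$. At *level* $t$ define the section and the gauge
$$S^y_t=\{u\in r\mathbf B\mid D(y+u,y)\le2^{-t}\},\qquad
N^y_t(u)=\max\Big\{\frac{|u|}{r},\ \sup_{\nu\ge2}\big(2^t|\phi^y_\nu(u)|\big)^{1/\nu}\Big\}.$$
Let $\tilde N^y_t\le N^y_t$ be the gauge obtained by replacing $r$ with $\rho/8$.

**Lemma 3.2** *Let $x,x',y\in Q'$ and $-L\le t\le2L$. The following statements hold, and they remain true with $\rho/8$ in place of $r$.*

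*(a) For $u\ne0$, $\log N^y_t(u)$ is convex and piecewise linear in $t$, with slopes in $\{0,\frac12,\frac13,\dots\}$.*

*(b) If $N^y_t(u)\le\frac12$, then $D(y+u,y)\le2^{1-t}N^y_t(u)^2$. Conversely, $N^y_t\lesssim1$ on $S^y_t$. Hence $N^y_t\asymp\|\cdot\|$ for some inner product norm.*

*(c) If $D(x,y)\le2^{-t}$ and $N^y_t(u)\le L^{-6}$, then $D(x+u,y)\le2^{1-t}$.*

*(d) If $D(x,y),D(x',y)\lesssim2^{-t}$, then*
$$D(x',x)\lesssim2^{-t},\qquad N^x_t\asymp N^y_t,\qquad N^y_t(x'-x)\lesssim1+|x'-x|/r .$$

*(e) The coefficient of $\theta^a\zeta^b$ in $D(y+\theta u+\zeta v,y)$ has modulus at most $2^{-t}(L^CN^y_t(u))^a(L^CN^y_t(v))^b$.*

**Proof.** Cauchy's estimate gives $|\phi^y_\nu(u)|\le(2|u|/\rho)^\nu$. Terms with $\nu>t$ therefore do not affect the gauge, and (a) follows.

The first assertion of (b) follows by summing a geometric series. The second is Lemma 3.1 for $D(\cdot,y)$ on $[y,y+u]$. The third follows by applying John's theorem to $S^y_t\cap(-S^y_t)$.

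For (c), let $\delta=L^{-5}$. The point $x+u$ is a convex combination of $x+\delta(x-y)$ and $y+(1+\delta)u/\delta$. At both points $D(\cdot,y)\le2^{1-t}$, by Lemma 3.1 and (b) respectively.

For (d), we may lower $t$ by $O(\ell)$ and assume that the hypotheses hold with $\le$. Lemma 3.1 for $D(\cdot,y)$ on $[x,x']$ gives the first assertion, and in particular $D(y,x)\lesssim2^{-t}$. The same lemma on the segments $[x,x+u]$ of (c) gives $N^x_t\lesssim N^y_t$, and the reverse inequality follows by symmetry. Lemma 3.1 for $D(\cdot,x)$ on $[x,x']$ gives the last assertion.

Finally, (e) follows from (b) by polarization, which costs at most a factor $e^\nu$ in degree $\nu$. ∎

From now on $N_t=N^{x^*}_t$. Let $d(u,t)\in\{2,3,\dots,\infty\}$ be the reciprocal of the right derivative of $\log N_t(u)$ in $t$. For $t\le t'$ define
$$m_i(t)=\min_{\dim U=i}\ \max_{0\ne u\in U}d(u,t),\qquad
\sigma_i(t,t')=\sup_{\dim U=i}\ \inf_{0\ne u\in U}\log\frac{N_{t'}(u)}{N_t(u)} .$$
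We call $m_1(t)\le\dots\le m_n(t)$ the *orders* of $g$ at level $t$.

**Lemma 3.3** *(a) Each $m_i(t)$ is nonincreasing in $t$, and*
$$(t'-t)/m_i(t)\le\sigma_i(t,t')\le(t'-t)/m_i(t').$$

*(b) Suppose that $m_1,\dots,m_i$ are constant on $[t,t']$, where $0\le i<n$. Suppose also that $\mathbf R^n=\mathbf Rv_1\oplus\dots\oplus\mathbf Rv_i\oplus V$ and*
$$N_s\Big(\sum_l a_lv_l+u\Big)\asymp\sum_l2^{s/m_l}|a_l|+N_s(u)\qquad(u\in V,\ s\in\{t,t'\}).$$
*Then $\sup_{0\ne u\in V}\log(N_{t'}(u)/N_t(u))=\sigma_{i+1}(t,t')+O(\ell)$.*

**Proof.** By convexity, the average slope of $\log N_s(u)$ on $[t,t']$ lies between $1/d(u,t)$ and $1/d(u,t')$. This gives (a).

For (b), replace both gauges by equivalent inner product norms for which the decomposition is orthogonal. The logarithms of their relative singular values are the numbers $\sigma_l=(t'-t)/m_l$, $l\le i$, together with those on $V$. Let $\gamma$ be the largest of the latter. By the Courant–Fischer theorem, the sorted list is $\sigma_1,\dots,\sigma_n$ up to $O(\ell)$. Its $(i+1)$-st entry is at most $\gamma$, and its first $i+1$ entries sum to at least $\gamma+\sum_{l\le i}\sigma_l$. Hence $\gamma=\sigma_{i+1}+O(\ell)$. ∎

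## 4 Local Models of the Data

In this section we show that a bounded number of queries describes a function over a long range of levels, provided that its small orders do not change. The main result is Proposition 4.1.

For $\tau>F^*$ define
$$K_\tau=\{x\in Q\mid F(x)\le\tau\},\qquad s_j(\tau)=\tau-\min_{K_\tau}F_j,\qquad\lambda_j(\tau)=-\log s_j(\tau).$$
The function $s_j$ is continuous and strictly increasing, and $s_j(\tau)\ge\tau-F^*$. Let $F^*+\epsilon\le\tau\le2$. Lemma 3.1, applied to $\tau-F_j$, shows that for $g=F_j$,
$$D(x,y)\lesssim s_j(\tau)\qquad(x,y\in K_\tau).\tag{1}$$

A *rounding* of a convex set $K$ is a point $z$ and an ellipsoid $E$ centered at $0$ such that $z+E\subset K\subset z+cE$. The constant $c=c(n)\ge1$ is fixed in Section 5. The value at $z$ of a nonnegative concave function on $K$ is at least $1/(c+1)$ times its maximum.

A *state* consists of:

- a number $\tau\le2$ and a rounding $(z,E)$ of $K_\tau$ with $\tau-F(z)>\epsilon$;
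- for each $j$, the level $\mu_j=-\log(\tau-F_j(z))$ and an inner product norm $\asymp N_{\mu_j}$ for the function $F_j$.

Thus $\mu_j=\lambda_j(\tau)+O(1)$ and $\mu_j\le L$. The method will produce a sequence of states and record their levels and norms. Initially $\mu_j\le0$, and $\mu_j$ increases by at most $\sqrt L$ from one state to the next.

The $2n$ *anchors* $z_a$ of a state are the points $z\pm e_i/2$, where the $e_i$ are the principal semi-axes of $E$. Put
$$Z_a=\{x\in Q\cap(z+cE)\mid |x-z_a|\le r\}.$$

For the rest of this section, fix a state, an anchor and a function $g=F_j$, and write $\mu=\mu_j$. **We multiply $g$, and all numbers compared with its values, by $2^\mu$, and we measure levels from $\mu$.** The current level is then $0$. By (1) and Lemma 3.2(d), $N_0(x-z_a)\lesssim1$ on $Z_a$.

The model depends on an integer $k\in[0,n]$ and a power of two $H\in[1,L^{1/4}]$. Set
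$$G=H\ell^3,\qquad R=2^G,\qquad\Lambda=(n+1)HG,\qquad\Delta_H=H\sqrt L\,\ell^4 .$$
We call a quantity *negligible* if its modulus is at most $2^{-G/2+O(H\ell^2)}$, and we write $\simeq$ for equality up to such a quantity.

**Construction.** Let $h=D(\cdot,z_a)$ and $z^0=z_a$, and let $\|\cdot\|_0$ be the current norm. If $k\ge1$, let $-\Delta$ be the largest recorded level not exceeding $-\Delta_H$, with norm $\|\cdot\|_-$. Write $\hat\pi_iu=u-\sum_{l\le i}\hat\xi_l(u)\hat v_l$. For $i=1,\dots,k$, do the following.

1. Choose $\hat v_i$ in the range of $\hat\pi_{i-1}$ to maximize $\|v\|_0/\|v\|_-$, with $\|\hat v_i\|_0=1$. Let $m_i$ be the integer nearest to $\Delta/\log(1/\|\hat v_i\|_-)$.

2. By queries at $z_a$ and $z_a\pm R\hat v_i$, compute the linearization $A_i$ at $z_a$ of
$$\Psi_i(x)=\frac{h(x+R\hat v_i)-h(x-R\hat v_i)}{2R^{m_i-1}} .$$

3. Put $\alpha_i=\nabla A_i^T\hat v_i/m_i$ and $\hat\xi_i(u)=\nabla A_i^T\hat\pi_{i-1}u/(m_i\alpha_i)$.

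4. Put $z^i=z^{i-1}$ if $m_i=2$. Otherwise put $z^i=z^{i-1}-A_i(z^{i-1})\hat v_i/(m_i\alpha_i)$.

The forms $\hat\xi_i$ are dual to the vectors $\hat v_i$, so each $\hat\pi_i$ is a projection. Finally, query $\tilde z=z^k$ and define
$$\begin{aligned}
\bar x&=x-\sum_{m_i=2}\hat\xi_i(x-z_a)\hat v_i,\\
q(x)&=g(\tilde z)+\nabla g(\tilde z)^T(\bar x-\tilde z)+\nabla g(z_a)^T(x-\bar x)+\sum_{m_i=2}\alpha_i\hat\xi_i(x-z_a)^2,\\
\omega(x)&=\sum_{m_i>2}\big|2^{-\ell^2}\hat\xi_i(x-\tilde z)\big|^{m_i}.
\end{aligned}$$
The *model* is $\hat g=q+\omega$. For $k=0$ it is the tangent plane at $z_a$.

**Definition 4.1** Let $F^*+\epsilon\le\tau'\le\tau$ and $t'=\lambda_j(\tau')-\mu$. The pair $(H,k)$ is *suitable* for $j$ and $\tau'$ if $t'\le H+O(1)$ and the following hold at every anchor.

(S1) If $k\ge1$, then $\mu\ge2\Delta_H$, and the orders $m_1(t),\dots,m_k(t)$ are constant and less than $H$ on $[-2\Delta_H,\Lambda]$.

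(S2) If $k\ge1$, there is $y\in Q$ with $|y-z_a|\le r$ and $D(y,x^*)\lesssim2^{-\Lambda}$.

(S3) There is a level $b\le t'$ with $-H-O(1)\le b\le O(1)$ such that $\sigma_{k+1}(b,t')=O(1)$ if $k<n$.

(S4) For this $b$, there is $y^\sharp\in Q$ with $N_b(z_a-y^\sharp)\lesssim2^{-\ell^2}$ and $D(y^\sharp,x^*)\lesssim2^{-t'-M\ell^2}$. Here $M=m_k(0)$, or $M=0$ if $k=0$.

**Proposition 4.1** *Let $(H,k)$ be suitable, and put $s=2^{-t'}$ and $\theta=2^{-\ell^3}$. Let $x^\circ\in K_{\tau'}\cap Z_a$ satisfy $g(x^\circ)\le\tau'-c_0s$ for a constant $c_0>0$. Then the construction is well defined, $\hat g$ is convex, and:*

*(a) $N_t(u)\asymp\|u\|_0+\sum_{i\le k}2^{t/m_i}|\hat\xi_i(u)|$ for $-O(1)\le t\le t'+O(1)$;*

*(b) $\hat g\le g+o(s)$ on $K_{\tau'}\cap Z_a$;*

*(c) $g(x^\circ+\theta(x-x^\circ))\le(1-\theta)\tau'+\theta\hat g(x)$ for all $x\in Z_a$.*

We prove the proposition after analyzing the steps of the construction. Suppose that $k\ge1$. Then $\Lambda\le\Delta_H\le\Delta\le2\Delta_H\le\mu$. With $y$ as in (S2), we have $N^y_t\asymp N_t$ for $t\le\Lambda$. Write $\phi_\nu=\phi_\nu^y$ and $\Lambda_i=\Lambda-iHG$, and let
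$$W=\{x\mid D(x,y)\le2^{\ell^2},\ |x-y|\le2^{\ell^2}r\}.$$
This is a convex set containing $y$ and $z_a$.

**Lemma 4.1** *Suppose that $k\ge1$ and that (S1) and (S2) hold. For $0\le i\le k$, the first $i$ steps are well defined, and the computed $m_1,\dots,m_i$ are the true orders and are even. There are vectors $v_1,\dots,v_i$ and dual linear forms $\xi_1,\dots,\xi_i$ with the following properties, where $\pi_iu=u-\sum_{l\le i}\xi_l(u)v_l$ and $l\le i$.*

*(a) For $-\Delta\le t\le\Lambda_i$,*
$$N_t(u)\asymp\sum_{l\le i}2^{t/m_l}|\xi_l(u)|+N_t(\pi_iu).$$

*(b) The vector $\hat v_l-v_l$ is a combination of $v_1,\dots,v_{l-1}$ with negligible coefficients, and $\hat\xi_l\simeq\xi_l$ on $\{N_0\le1\}$.*

*(c) If $m_l=2$, then $\alpha_l>0$ and $h(x+\zeta\hat v_l)\simeq h(x)+\alpha_l\zeta^2$ whenever $x\in W$, $x-z_a\in\operatorname{range}\hat\pi_l$ and $|\zeta|\lesssim1$.*

*(d) We have $N_0(z^i-y)\lesssim1$, and $\xi_l(z^i-y)\simeq0$ if $m_l>2$.*

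**Proof.** The case $i=0$ is clear. Assume the result for $i-1$. Let $m<H$ be the true $i$-th order and let $V=\operatorname{range}\pi_{i-1}$.

*Step 1: the direction.* By Lemma 3.3,
$$N_{t_2}(u)\lesssim2^{(t_2-t_1)/m}N_{t_1}(u)\qquad(u\in V,\ -\Delta\le t_1\le t_2\le\Lambda_{i-1}).\tag{2}$$
Moreover, for $(t_1,t_2)=(-\Delta,0)$ some nonzero $u\in V$ satisfies (2) with $\asymp$.

The projections $\pi_{i-1}$ and $\hat\pi_{i-1}$ have the same kernel, so $\pi_{i-1}$ maps the range of $\hat\pi_{i-1}$ bijectively onto $V$. Let $\hat u$ lie in that range and put $u=\pi_{i-1}\hat u$. By (a) and (b), for $-\Delta\le t\le0$ the gauge $N_t(\hat u-u)$ is a negligible multiple of $2^{t/m}N_0(\hat u)$. Together with (2), this gives $N_t(\hat u)\asymp N_t(u)$ on $[-\Delta,0]$.

The maximal ratio in the construction is therefore $2^{\Delta/m+O(\ell)}$. Since $m^2\ell/\Delta=o(1)$, the computed order is $m$. Put $\hat v=\hat v_i$ and $v=v_i=\pi_{i-1}\hat v$. The first assertion of (b) holds. By (2) and Lemma 3.2(a),
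$$N_t(v)\asymp2^{t/m}\quad(-\Delta\le t\le\Lambda_{i-1}),\qquad N_t(\hat v)\asymp2^{t/m}\quad(-\Delta\le t\le0).\tag{3}$$

*Step 2: the splitting.* Put $T=\Lambda_i$ and $\zeta=2^{-(T+HG/2)/m}$. Let $u\in V$ satisfy $N_T(u)\lesssim2^{T/m}$. Bound $\phi_\nu(u)$ by the gauge at level $T$ if $\nu\ge m$. If $\nu<m$, use the gauge at level $T+HG$ together with (2). This gives
$$\zeta^{\nu-m}|\phi_\nu(u)|\le L^{C\nu}2^{-G|\nu-m|/2},\qquad\text{so}\qquad\zeta^{-m}D(y+\zeta u,y)\simeq\phi_m(u).\tag{4}$$

By (3), $N^y_{T+HG/2}(\zeta v)\asymp1$. In the definition of this gauge, the term $|\zeta v|/r$ and, by (4), all terms with $\nu\ne m$ are $\lesssim2^{-\ell^3/2}$. Hence $|\phi_m(v)|\ge L^{-Cm}$. Since $D\ge0$, applying (4) to $\pm v$ shows that $m$ is even and $\phi_m(v)>0$. Define
$$\xi(u)=\frac{\nabla\phi_m(v)^Tu}{m\phi_m(v)},\qquad\xi_i=\xi\circ\pi_{i-1}.$$
Then $\xi_i(v)=1$.

If $u\in V$ and $N_T(u)\le L^{-C'}2^{T/m}$ with $C'$ large, then $|\phi_m(u)|\le\phi_m(v)$. By convexity of $D(\cdot,y)$ and (4), for $\beta\in[0,1]$ the value $\phi_m(v+\beta(u-v))$ exceeds $\phi_m(v)$ by at most a negligible amount. Its second derivative in $\beta$ is bounded by $L^{O(m)}$. Taking $\beta=2^{-G/4}$ gives $\xi(u)\le2$, and the same holds for $-u$.

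Thus $2^{T/m}|\xi(u)|\lesssim N_T(u)$ on $V$. By (2), this remains true with any $t\in[-\Delta,T]$ in place of $T$. Together with (3), it gives
$$N_t(u)\asymp2^{t/m}|\xi(u)|+N_t(u-\xi(u)v)\qquad(u\in V),$$
and (a) follows.

*Step 3: the coefficient of order $m-1$ is almost affine.* For $x\in W$ write $h(x+\zeta\hat v)=\sum_{\nu\ge0}b_\nu(x)\zeta^\nu$. For $\nu\ge2$ these are also the coefficients of $D(x+\zeta\hat v,y)$.

We have $\tilde N^y_{-\ell^2}(x-y)\lesssim1$ and $\tilde N^y_{-\mu}(x-y)=8|x-y|/\rho\le2^{-\sqrt L/2}$. Since $\mu\le L$, convexity in the level gives
$$\tilde N^y_{-\Delta}(x-y)\lesssim2^{-\Delta/(4\sqrt L)}\le2^{-4G}.$$
Lemma 3.2(e) for $\tilde N^y_{-\Delta}$, together with (3), now yields
$$|b_m(x)-\phi_m(\hat v)|\le L^{Cm}2^{-3G},\qquad|b_\nu(x)|\le L^{C\nu}2^{-\Delta(\nu-m)/m}\quad(\nu>m).\tag{5}$$
By Lemma 3.2(c) and (d), $h(x+\zeta\hat v)\lesssim2^{\ell^2}$ for real $|\zeta|\le L^{-C}$. Lemma 3.1 therefore gives $|b_\nu(x)|\le2^{O(H\ell^2)}$ for $\nu<m$.

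The functions $P_\pm(x)=R^{-m}h(x\pm R\hat v)$ are convex. Since $m$ is even and $\Delta/m\ge10G$, there is $\eta=2^{-2G+O(H\ell^2)}$ such that, on $W$,
$$|P_++P_--2\phi_m(\hat v)|\le\eta,\qquad|\Psi_i-b_{m-1}|\le\eta .$$
By Lemma 3.1, $P_++P_-$ differs on $W$ from its linearization at $z_a$ by $\lesssim\eta$. Each summand lies above its own linearization, so each differs from it by $\lesssim\eta$. As $\Psi_i=R(P_+-P_-)/2$, we conclude that
$$|b_{m-1}(x)-A_i(x)|\le2^{-G+O(H\ell^2)}\qquad(x\in W).\tag{6}$$

*Step 4: conclusions.* Let $N_0(u)\le1$. By Lemma 3.2(e),
$$b_{m-1}(y+2^{-G/2}u)-b_{m-1}(y)=2^{-G/2}\nabla\phi_m(\hat v)^Tu+O(2^{-G}L^{Cm}).$$
Since $N_0(\hat v-v)$ is negligible, (6) gives $\nabla A_i^Tu\simeq\nabla\phi_m(v)^Tu$. Hence $\alpha_i\simeq\phi_m(v)\ge L^{-Cm}$, and (b) follows.

Suppose that $m=2$. Then $A_i(z_a)\simeq b_1(z_a)=0$, and $A_i$ is constant on $z_a+\operatorname{range}\hat\pi_i$. So (c) follows from (5) and (6), while (d) is unchanged.

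Suppose that $m\ge4$. Then $A_i(y)\simeq\phi_{m-1}(\hat v)\simeq\phi_{m-1}(v)\simeq0$, where the last relation follows from (3) at level $HG$. Consequently
$$A_i(z^{i-1})/(m\alpha_i)\simeq\xi(z^{i-1}-y)=\xi_i(z^{i-1}-y)+\sum_{l<i}\xi_l(z^{i-1}-y)\,\xi(v_l).$$
Lemma 3.2(e) at level $-\Delta$ gives $|\xi(v_l)|\le L^{Cm}2^{-\Delta(1/m_l-1/m)}$. Thus the terms with $m_l=2$ are negligible. The other terms of the sum are negligible by the induction hypothesis. Since $\xi_i(\hat v)=1$ and $\xi_l(\hat v)\simeq0$ for $l<i$, statement (d) follows. ∎

**Proof of Proposition 4.1.** Lemma 4.1 shows that the model is well defined and convex. Every negligible quantity is $o(s)$. By (S3) and Lemma 3.3(b), the gauges $N_t$ with $b\le t\le t'$ are equivalent on the range of $\pi_k$. With Lemma 4.1(a) and (b), this proves (a).

Call $x$ *near* if $D(x,x^*)\lesssim1$ and $|x-z_a|\lesssim r$. For such $x$, the coefficients $\hat\xi_l(x-z_a)$ are $\lesssim1$. Moving $x$ by such multiples of the $\hat v_l$ with $m_l=2$ keeps it in $W$, by (3) and Lemma 3.2(c) at a level $-O(\ell)$. We may therefore pass from $\bar x$ to $x$ by applying Lemma 4.1(c) in decreasing order of $l$. For $\psi=g-q$ this gives
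$$\psi(x)\simeq D(\bar x,\tilde z)\ge0\qquad(x\text{ near}).\tag{7}$$
When $k=0$, (7) holds with equality.

Let $x\in K_{\tau'}\cap Z_a$ and $m_i>2$. Then $N_{t'}(x-y)\lesssim1$, so Lemma 4.1 gives
$$|\hat\xi_i(x-\tilde z)|\lesssim s^{1/m_i}.\tag{8}$$
Hence $\omega(x)=o(s)$, and (b) follows from (7).

To prove (c), note first that convexity of $q$ gives
$$\psi(x+u)\le\psi(x)+\nabla\psi(x)^Tu+D(x+u,x).\tag{9}$$
Apply (7) and (9) to $\pm u$ with $N_{t'}(u)=L^{-C}$. It follows that
$$x\text{ near},\quad D(x,x^*)\lesssim s,\quad\psi(x)\lesssim s\qquad\Longrightarrow\qquad|\nabla\psi(x)^Tu|\lesssim sN_{t'}(u)\ \text{ for all }u.\tag{10}$$

We claim that $\psi(x^\circ)\lesssim s$. Put
$$z^\flat=\tilde z-\sum_{m_l=2}\xi_l(\tilde z-y^\sharp)v_l,\qquad u=z^\flat-y^\sharp .$$
We estimate the components of $u$.

- If $m_l=2$, then $\xi_l(u)=0$.
- If $m_l>2$, then $\xi_l(u)\simeq\xi_l(y-y^\sharp)$. Since $N_{t'+M\ell^2}(y-y^\sharp)\lesssim1$ and $t'+M\ell^2\le\Lambda_k$, we get $|\xi_l(u)|\lesssim2^{-\ell^2}s^{1/m_l}$.
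- We have $\pi_ku=\pi_k(z_a-y^\sharp)$, so $N_{t'}(\pi_ku)\lesssim2^{-\ell^2}$ by (S4).

Thus $N_{t'}(u)\lesssim2^{-\ell^2}$. By Lemma 3.2(c), $z^\flat$ is near and $D(z^\flat,x^*)\lesssim s$. Since $\overline{z^\flat}=\tilde z$, (7) gives $\psi(z^\flat)\simeq0$. The claim now follows from (9) and (10) at $z^\flat$ and from Lemma 3.2(d).

Let $x\in Z_a$, and put $\bar w=\bar x-\overline{x^\circ}$ and $\sigma=\max\{s,\omega(x)\}=O(1)$. We have $\hat\xi_i(\bar w)=0$ if $m_i=2$. If $m_i\ge4$, then $|\hat\xi_i(\bar w)|\le2^{\ell^2+1}\sigma^{1/m_i}$ by (8). Hence, by (a), there is $\kappa=2^{O(\ell^2)}$ with
$$N_{-\log\sigma}(\bar w)\le\kappa,\qquad N_{t'}(\bar w)\le\kappa(\sigma/s)^{1/4}.$$
The points $x'=x^\circ+\theta(x-x^\circ)$ and $x^\circ+\theta\bar w$ are near, and they have the same image under $x\mapsto\bar x$. Use (7), (9), (10) and Lemma 3.2(b), enlarging $\kappa$ if necessary, and then Young's inequality. This gives
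$$\psi(x')\le\psi(x^\circ)+\theta\kappa s^{3/4}\sigma^{1/4}+\theta^2\kappa^2\sigma+o(s)\le\psi(x^\circ)+\theta\omega(x)+o(s).$$
Add $q(x')\le(1-\theta)q(x^\circ)+\theta q(x)$ and use $\theta\psi(x^\circ)=o(s)$ to obtain
$$g(x')\le(1-\theta)g(x^\circ)+\theta\hat g(x)+o(s).$$
The slack $c_0s$ at $x^\circ$ absorbs the last term. ∎

## 5 The Method and Its Complexity

In this section we show that suitable pairs exist on each interval of a partition with $L^{3/4+o(1)}$ members. We then give a method that crosses one interval in each round.

**Lemma 5.1** *There is a constant $\delta_0>0$ with the following property. Let $K'\subset K$ be convex bodies, let $(z,E)$ be a rounding of $K$, and let $B$ be an ellipsoid centered at $0$. If $\log\operatorname{vol}(K+B)-\log\operatorname{vol}(K'+B)\le\delta_0$, then $z+\frac34E\subset K'+B$.*

**Proof.** Suppose that $x\in z+\frac34E$ lies outside $K'+B$. A half-space bounded by a hyperplane through $x$ misses $K'+B$, and it contains half of $x+\frac14(E+B)\subset K+B$. Since $K+B\subset z+c(E+B)$, this is at least the fraction $(4c)^{-n}/2$ of $K+B$. ∎

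The function $\Phi(\tau)=\log\operatorname{vol}(K_\tau+\frac r4\mathbf B)$ is continuous and nondecreasing on $[F^*+\epsilon,2]$, and its total variation is $O(\sqrt L)$. Choose $O(\sqrt L)$ *marks*, including both endpoints, so that $\Phi$ changes by at most $\delta_0$ between consecutive marks.

**Lemma 5.2** *The interval $[F^*+\epsilon,2]$ can be divided into $O(L^{3/4}\ell^{4n+6})$ closed intervals, none with a mark in its interior, with the following property. For each interval and each $j$ there is a pair $(H,k)$ that is suitable for $j$ and $\tau'$ whenever the value $\tau$ of the state and the value $\tau'\le\tau$ both lie in that interval.*

**Proof.** For each $j$ we divide the range of $\lambda_j$, a subinterval of $[-2,L]$, into *cells*. The partition is then generated by the marks and the preimages of the endpoints of all cells. Levels are not shifted in this proof.

Call a dyadic interval $I$ of length $H\in[1,L^{1/4}]$ that meets the range *regular* if:

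- $I+[-3\Delta_H,2\Lambda]$ lies in $[0,\infty)$, and every function $\min\{m_i(t),H\}$ is constant on it;
- $I+[0,2\Lambda]$ contains the level $\lambda_j$ of no mark.

The functions $\min\{m_i,H\}$ are integer valued and monotone, so they have at most $nH$ jumps altogether. The number of irregular intervals of length $H$ is therefore
$$O\big(H\cdot\Delta_H/H+\sqrt L\cdot\Lambda/H\big)=O(H\sqrt L\,\ell^4).$$
Start with the largest permitted $H$ and repeatedly bisect the irregular intervals, stopping at length one. This gives $O(L^{3/4}\ell^4)$ intervals.

An irregular interval of length one is a cell. The pair $(1,0)$ is suitable on it, with $b$ the level $\lambda_j(\tau)$ and $y^\sharp=z_a$.

Let $I$ be regular, of length $H$. Condition (S1) holds on $I$ for every $k$ with $m_k<H$. Condition (S2) follows from (1) and Lemma 5.1, with $K'$ the level set at the next lower mark.

We subdivide $I$ recursively. Consider an interval $J=[b,b']\subset I$ and a number $H'$ with $b'-b\le H'\le H$, starting from $J=I$ and $H'=H$. Let $k$ be the number of orders less than $H'$. Let $M=m_k$, or $M=0$ if $k=0$. By Lemma 3.3(a), condition (S3) holds on $J$.

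Let $B$ be $2^{-\ell^2}$ times the unit ball of an inner product norm $\asymp N_b$. If $\lambda_j(\tau)\in J$ and $x,x'\in K_\tau$, then
$$|x-x'|/r\le N_b(x-x')\lesssim1+|x-x'|/r .$$
So the covering numbers of $K_\tau$ by translates of $B$ and of $\frac r4\mathbf B$ agree within a factor $2^{O(\ell^2)}$. For any ellipsoid $B$, the covering number is within a constant factor of $\operatorname{vol}(K_\tau+B)/\operatorname{vol}B$. Since $\Phi$ varies by at most $\delta_0$ here, the monotone function $\log\operatorname{vol}(K_\tau+B)$ varies by $O(\ell^2)$. Divide $J$ into $O(\ell^2)$ pieces $[e,e']$, on each of which it varies by at most $\delta_0$.

Declare $[e,e'-M\ell^2]$ a cell if it is nonempty. On this cell, (S4) follows from (1) and Lemma 5.1, with $K'$ the set at level $e'$. Hence $(H,k)$ is suitable there.

If $k\ge1$, divide the rest of the piece into $O(\ell^2)$ intervals of length at most $M$, and treat these recursively with $H'=M$. This lowers $k$. Thus $I$ yields $O(\ell^{4n+2})$ cells. ∎

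We use the shallow-cut ellipsoid method in the following form [4, Sections 3.3 and 4.6], which fixes the constant $c$. Given a separation oracle for a compact convex set $K$, an ellipsoid $E_0\supset K$ and $\nu\ge1$, it makes $O(\nu)$ calls and either returns a rounding of $K$ or shows that $\operatorname{vol}K\le2^{-\nu}\operatorname{vol}E_0$. First-order queries provide separation oracles for the level sets and the sections.

Say that a known convex body $\Gamma$ *fits* $K$ if $K\subset\Gamma$ and $\operatorname{vol}\Gamma\le2^{\ell^4}\operatorname{vol}K$. To *round $K$ with guess $\Gamma$*, put $\Gamma'=\Gamma+(c+1)(\Gamma-\Gamma)$ and run this method on $K\cap\Gamma'$ for $O(\ell^4)$ calls. Accept a rounding $(z,E)$ only if $z+cE\subset\operatorname{int}\Gamma'$. By convexity, an accepted rounding is a rounding of $K$, whatever the guess was. If $\Gamma$ fits $K$, a rounding is accepted.

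**Attempts.** An *attempt* at $\tau'$ first rounds $K_{\tau'}$ with a given guess. If the resulting center satisfies $\tau'-F(z')\le\epsilon$, the whole method stops and outputs $z'$. In that case
$$F(z')-F^*\le\tau'-F^*\le(c+1)\epsilon .$$
Otherwise the attempt computes the new levels $\mu_j'$ and rounds each section $S^{z'}_{\mu_j'}$ with a given guess. It *succeeds* if all roundings are accepted and $\mu'_j\le\mu_j+\sqrt L$ for all $j$. By (1) and Lemma 3.2(b) and (d), the ellipsoids of the sections define norms $\asymp N_{\mu_j'}$. A successful attempt therefore gives a state.

The initial state is obtained in this way at $\tau=2$, with guesses $Q$ and $r\mathbf B$.

**Simple steps.** A *simple step* is an attempt at $\tau'=(\tau+F(z))/2$. Its guesses are $z+cE$ and $2^{\ell^2}$ times the current unit balls. They fit, because $K_{\tau'}\supset z+E/2$ and the levels change by $O(1)$. A simple step multiplies $\tau-F^*$ by at most $1-1/(2c+2)$.

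**Rounds.** A *round* does the following for every tuple of pairs $(H_j,k_j)$, $0\le j\le p$.

1. Construct the models $\hat F_{j,a}$ at all anchors and return them to the original scale. Compute $\hat F=\min_{Z_1}\max_j\hat F_{j,1}$. Discard the tuple if some operation is undefined or $\hat F\ge\tau$.

2. For $\tau'\le\tau$ put
$$X_a=\{x\in Z_a\mid\hat F_{j,a}(x)\le\tau'\text{ for all }j\},\qquad X=\operatorname{conv}\bigcup_aX_a .$$
The guess for $K_{\tau'}$ is $X+L(X-X)$. The guess for the $j$-th section is $2^{\ell^2}$ times the unit ball of the norm on the right of Proposition 4.1(a), taken at the first anchor with $t=\mu'_j-\mu_j$.

3. Let $\tau_i=\hat F+2^{-i}(\tau-\hat F)$. Count $i=0$ as a success and $i=\lceil3L\rceil$ as a failure. By bisection, find $i$ such that the attempt at $\tau_i$ succeeds and the attempt at $\tau_{i+1}$ fails. All attempts start from the current state.

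The round then moves to the state with the least $\tau$ found and performs $\lceil\ell^4\rceil$ simple steps. It uses $O(\ell^{p+8})$ queries.

**Lemma 5.3** *Suppose that a round starts at a value $\tau$ in an interval of Lemma 5.2 whose lower endpoint is $\tau^-$. Then either the method stops or the round ends below $\tau^-$.*

**Proof.** Consider the tuple given by Lemma 5.2. Let $\tau'\in[\tau^-,\tau]$ and $K'=K_{\tau'}$. We show that the guesses at $\tau'$ fit.

Let $w$ be the centroid of $K'$ and put $\beta=1/(8c)$. The point $(z_a-\beta w)/(1-\beta)$ lies in $z+\frac34E$. By Lemma 5.1 it is within $r/4$ of some $y_a\in K'$. Put $x_a^\circ=(1-\beta)y_a+\beta w$. Since $K'-K'\subset(n+1)(K'-w)$, we have
$$|x_a^\circ-z_a|\le r/4,\qquad x_a^\circ+c_1(K'-K')\subset K',\qquad c_1=\beta/(n+1).\tag{11}$$
In particular $F_j(x_a^\circ)\le\tau'-c_1s_j(\tau')/2$ for all $j$, so Proposition 4.1 applies. Its parts (b) and (c) give
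$$x_a^\circ+\tfrac12\big((K'\cap Z_a)-x_a^\circ\big)\subset X_a\subset x_a^\circ+2^{\ell^3}(K'-x_a^\circ).\tag{12}$$

Let $x\in K'$ and $\beta'=1/(2c\sqrt n)$, and let $x^\circ$ be the average of the points $x_a^\circ$. The point $z+\beta'(x-z)$ is a convex combination of the anchors. Let $x''\in X\cap K'$ be the same combination of the $x_a^\circ$. Then
$$u=x^\circ+\beta'(x-x^\circ)-x''\in K'-K',\qquad|u|\le r/2 .$$
By (11) and (12), $c_1u/2\in X-X$. Hence $K'\subset x^\circ+C(X-X)$ for a constant $C$. On the other hand, (12) gives $X\subset K'+2^{\ell^3}(K'-K')$. The guess for $K'$ therefore fits.

The guesses for the sections fit by Proposition 4.1(a), and the levels rise by at most $L^{1/4}+O(1)$. So every attempt in $[\tau^-,\tau]$ succeeds or stops the method.

Apply Proposition 4.1(b) at $x_1^\circ$, and Proposition 4.1(c) at a point attaining $\hat F$. We obtain
$$\tfrac14c_1(\tau'-F^*)\le\tau'-\hat F\le2^{\ell^3}(\tau'-F^*)\qquad(\tau^-\le\tau'\le\tau).\tag{13}$$
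In particular $\tau_{\lceil3L\rceil}<\tau^-$. The bisection therefore ends with $\tau_{i+1}<\tau^-$, so that $\tau_i-\hat F\le2(\tau^--\hat F)$. By (13), $\tau_i-F^*\le2^{\ell^3+O(1)}(\tau^--F^*)$. The simple steps then take the state below $\tau^-$. ∎

**Proof of Theorem 2.1.** Every state has $\tau>F^*+\epsilon$. By Lemmas 5.2 and 5.3, the method stops within $O(L^{3/4}\ell^{4n+6})$ rounds. It thus solves $(\mathcal M)$ with error at most $(c+1)\epsilon$ using $O(L^{3/4}\ell^{4n+p+14})$ first-order queries. Replace $\epsilon$ by a small constant multiple of $\epsilon^2$ and apply Lemmas 2.1 and 2.2. ∎

## 6 A Lower Bound

In this section we show that a power of $L$ is unavoidable. In particular, the bound $O(\log L)$ associated with Newton's method cannot hold uniformly over analytic convex programs.

**Theorem 6.1** *Let $Q=\mathbf B$, $p=0$ and $N\ge2$. For every deterministic method that makes $N$ first-order queries, there is a convex polynomial objective satisfying Assumption (B) on which the error is at least $2^{-CN^2\log N}$, where $C$ is an absolute constant. Hence accuracy $\epsilon$ requires at least a constant multiple of $\sqrt{L/\log L}$ queries.*

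**Proof.** We use functions of the first coordinate only, so we may take $n=1$. Regard the output as an additional query. Let $d=2N+4$ and $\gamma=c_2d^{-5}$, where $c_2$ is a small absolute constant. Put
$$d_k=d-2k,\quad r_k=\gamma^{5k},\quad\delta_k=\gamma r_k,\quad\beta_k=(r_1\cdots r_k)^2,\quad M_k(\zeta)=\sum_{i=0}^k\beta_i\zeta^{d_i}.$$
We construct real polynomials $f_k$ and real centers $x_k$, for $0\le k\le N+1$, such that
$$|f_k(x_k+\zeta)-M_k(\zeta)|\le\eta_kM_k(|\zeta|)\quad(\zeta\in\mathbf C),\qquad\eta_k=C_0kd^2\gamma\le\frac1{3d^2}.\tag{14}$$
The $k$-th query $q_k$ is answered by $f_k/(4\cdot3^d)$, and later polynomials will preserve this answer. Start with $f_0(x)=x^d$ and $x_0=0$.

Cauchy's estimate on the disc of radius $|\zeta|/d$ about $\zeta$ gives two consequences of (14). First, for real $\zeta\ne0$, the second derivative of the difference in (14) has modulus less than $2M_k(\zeta)/\zeta^2\le M_k''(\zeta)$. So $f_k$ is convex, with minimum $0$ at $x_k$. Second,
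$$|f_k'(x_k+\zeta)|\le6d\,M_k(|\zeta|)/|\zeta| .$$

Given $q_{k+1}$, choose $x_{k+1}=x_k\pm\delta_{k+1}$ so that $|q_{k+1}-x_{k+1}|\ge\delta_{k+1}$. Then $|q_i-x_{k+1}|\ge\delta_i/2$ for all $i\le k$. Define
$$h(\zeta)=f_k(x_{k+1}+\zeta),\qquad\Pi(\zeta)=\prod_{i=1}^k\Big(1-\frac{\zeta}{q_i-x_{k+1}}\Big)^2 .$$
Let $T$ be the Taylor polynomial of $h/\Pi$ at $0$ of degree less than $d_k$, and set
$$f_{k+1}(x_{k+1}+\zeta)=h(\zeta)-\Pi(\zeta)T(\zeta)+\beta_{k+1}\zeta^{d_{k+1}}\Pi(\zeta).$$
The values and derivatives at $q_1,\dots,q_k$ are unchanged. It remains to verify (14).

Write $s=|\zeta|$ and $\varrho=r_{k+1}$. If exactly $\iota$ of $\delta_1,\dots,\delta_k$ are at most $s$, then $|\Pi(\zeta)|\beta_ks^{d_k}\le10(3/\gamma)^{2\iota}M_k(s)$. If $\iota\ge1$, then also $\varrho/s\le\gamma^{5\iota-1}$. Hence
$$(\varrho/s)\,|\Pi(\zeta)|\,\beta_ks^{d_k}\le10M_k(s)\qquad(s\ge\varrho).\tag{15}$$

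The derivative bound gives $|h(\zeta)-f_k(x_k+\zeta)|\le Cd\gamma M_k(s)$ for $s\ge\varrho$. Since $f_k(x_k+\zeta)$ vanishes to order $d_k$ at $0$, only this difference contributes to $T$. We have $|\Pi|\ge\frac12$ for $s\le\varrho$, and $M_k(\varrho)\le(1+\gamma)\beta_k\varrho^{d_k}$. Cauchy's estimate therefore gives $|T(\zeta)|\le Cd^2\gamma\beta_k\varrho s^{d_k-1}$ for $s\ge\varrho$. By (15),
$$|(h-\Pi T-M_k)(\zeta)|\le(\eta_k+Cd^2\gamma)M_k(s)\qquad(s\ge\varrho).$$
The polynomial on the left vanishes to order $d_k$ at $0$. By the maximum principle, the same bound holds for $s\le\varrho$ with an additional factor $1+\gamma$.

Finally,
$$\beta_{k+1}s^{d_{k+1}}|\Pi(\zeta)-1|\le11\gamma^4M_{k+1}(s).$$
For $s\ge\delta_k$ this follows from (15). For $s<\delta_k$, Schwarz's lemma gives $|\Pi-1|\le11s/\delta_k$, and we have $\varrho\beta_ks^{d_k-1}\le M_{k+1}(s)$. This proves (14) for $k+1$ when $C_0$ is large enough.

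The objective $f_{N+1}/(4\cdot3^d)$ satisfies Assumption (B) and is consistent with all answers. The error of the output is at least
$$\frac{\beta_{N+1}\delta_{N+1}^2}{8\cdot3^d}\ge2^{-CN^2\log N}.\qquad∎$$

The same lower bound holds for any $p$, by adding the constraints $g_j\equiv-1$.

For $n=1$ the exponent $1/2$ is attained. Indeed, $\lceil\sqrt L\rceil$ bisection steps confine a minimizer of $(\mathcal M)$ to an interval of length at most $2^{1-\sqrt L}$. Interpolation at $\nu$ points of this interval recovers every $F_j$ there with error at most $(2^{1-\sqrt L}/\rho)^\nu$, so $\nu=O(\sqrt L)$ points suffice.

For every fixed $n\ge2$, Theorems 2.1 and 6.1 place the optimal exponent in $[1/2,3/4]$. Its exact value remains open.
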